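# Identifying Mixed Latent Confounders and Post-treatment Variables under Noise that Depends on Treatment and Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxies of unobserved confounders often also reflect variables that the treatment has changed. The Confounder-identifiable VAE (CiVAE) of Zhu et al. (2025) separates the two by identifying each latent variable individually. Its identifiability theorem requires one fixed noise law, shared by all treatments and outcomes. We prove the same identifiability when the noise law is unknown and may be different for every value of the treatment and the outcome. The noise may be the sum of an arbitrary common component and an arbitrary centrally symmetric component whose law and center vary freely. It needs no moments, density or independent coordinates. With $n$ latent variables, the result holds for almost every smooth proper decoder into at least $4n+1$ dimensions. If the common component is known or absent, $2n+1$ dimensions suffice. The proof rests on a unique factorization theorem for convolutions of measures on low-dimensional manifolds. As a consequence, the average treatment effect remains identified.

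## 1 Introduction

When confounders cannot be measured, a common approach is to infer them from proxies with a latent variable model (Louizos et al., 2017). Zhu et al. (2025) showed that this can be arbitrarily biased if the proxies also contain latent post-treatment variables. Their main result (Theorem 4.1 there), which builds on Khemakhem et al. (2020) and Lu et al. (2021), identifies the latent variables up to permutation and element-wise bijections. The confounders can then be selected and adjusted for.

That theorem compares models with the same noise law, and this law cannot depend on the treatment or the outcome. Yet a proxy recorded late enough to contain post-treatment variables may also be recorded differently in different groups. Suppose that a skills questionnaire is given after a job training program. Trainees may answer more precisely than controls, and people who found work may overstate several skills at once. The bias, scale and correlations of the error then vary with both treatment and outcome. This is called *differential* measurement error (Carroll et al., 2006).

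Differential error raises two difficulties. First, identification from auxiliary variables attributes the differences between groups to the latent variables, which is no longer justified. Second, known ways to remove unknown multivariate noise within one group rely on exactly or nearly independent blocks of measurements (Gassiat et al., 2022; Zheng et al., 2025; Li et al., 2026).

We use the geometry of the decoder instead. For almost every decoder, distributions on its image behave under convolution like linear polynomials under multiplication. Symmetry of the varying noise component gives a convolution identity between any two candidate models, and unique factorization forces their signals to agree. The noise-free argument then identifies the latent variables and the treatment effect.

## 2 Problem Formulation

Let $T$ be a binary treatment, $Y$ an integrable outcome, and $X\in\mathbb R^d$ the proxy. The latent vector $Z=[C\|M]\in\mathbb R^n$ consists of confounders $C$ and post-treatment variables $M$. We call a value $u$ of $U=(Y,T)$ a *condition*. The proxy is generated by

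$$X=f(Z)+\epsilon,\qquad Z\perp\epsilon\mid U,\qquad \epsilon\mid U=u\ \sim\ N_u. \tag{1}$$

A model consists of the decoder $f$, the latent densities $p(z\mid u)$ and the noise laws $N_u$. A competing model, marked by tildes, has latent dimension $m\le n$. It is *equivalent* to the true model if both give the same law of $X$ in every condition. **Our aim** is to show that equivalent models have the same latent variables and the same average treatment effect (ATE).

## 3 Theoretical Analysis of Differential Noise

### 3.1 Preliminaries and Assumptions

**Assumption 1.** *The decoder is a smooth ($C^\infty$) embedding, and each latent density is positive almost everywhere.*

We write $P_u$ for the law of the signal $f(Z)$ given $u$, so the observed law is $P_u*N_u$. The reflection of a measure $\mu$ through the origin is $\mu^\vee$, and its Fourier transform is $\hat\mu$. A law is *centrally symmetric* if some translate $\mu$ of it satisfies $\mu=\mu^\vee$.

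### 3.2 Causal Estimand

Following Zhu et al. (2025), the estimand that adjusts for $W$ is

$$DEV(W)=\mathbb E\big[\mathbb E[Y\mid T=1,W]-\mathbb E[Y\mid T=0,W]\big].$$

In their causal model, $ATE=DEV(C)$. The unadjusted difference is $DEV(\emptyset)$.

### 3.3 Unrestricted Noise and the Linear Case

Both the noise and the decoder must be restricted in some way.

**Proposition 3.1.** *Let $\epsilon\sim\mathcal N(0,I_d)$ in every condition. For every decoder and prior, there is an equivalent model of the form (1) whose latent variables are independent of $U$. Adjusting for them gives $DEV(\emptyset)$. If $f$ is linear and $Z\mid u$ is Gaussian, the noise of this model is also Gaussian in every condition.*

*Proof.* Write $\epsilon=(\epsilon_1,\epsilon_2)$ with $\epsilon_1\in\mathbb R^n$. Take $\tilde Z=\epsilon_1$, $\tilde f(z)=(z,0)$ and $\tilde\epsilon=f(Z)+(0,\epsilon_2)$. ∎

Thus unrestricted differential noise can absorb the whole signal. For linear decoders, even symmetric noise can do so.

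## 4 Methodology

### 4.1 Generative Process

We keep the CiVAE prior, including the strong exponentiality used in its proof. We do not need its invertible sufficient statistic.

**Assumption 2.** *The prior is*

$$p(z\mid u)=Q(z)\exp\big(S(z)^\top\lambda(u)\big)/c(u),\qquad S(z)=\big(S_1(z_1),\dots,S_n(z_n),S_{nf}(z)\big)\in\mathbb R^k.$$

*Here $S_{nf}$ is a ReLU network. Each $S_i$ is $C^2$ and has at least two entries. These entries and the constant $1$ are linearly independent on every interval.*

**Assumption 3.** *The noise laws are $N_u=N*\Sigma_u$, where $N$ is any probability law and each $\Sigma_u$ is any centrally symmetric probability law.*

**Intuition.** No relation is imposed among the $\Sigma_u$. One may be Gaussian with an unknown mean and covariance, another multivariate Cauchy, and a third discrete. The common component $N$ may be skewed. CiVAE is the case in which $N$ is fixed and every $\Sigma_u=\delta_0$.

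### 4.2 Rigid Decoders

A *jet* is a vector-valued polynomial of degree at most two with no constant term. Compositions of jets are truncated at degree two. The jet of $f$ at $z$ is

$$Jf(z):t\mapsto Df(z)t+\tfrac12D^2f(z)[t,t].$$

**Definition 1.** *Let $d\ge2n+1$ and $m_0=d-n-1$. A smooth embedding $f$ is **rigid** if the following hold.*

*(R1) For every subspace $L$ with $\dim L\le m_0$, the vectors $\partial_1f(z),\dots,\partial_nf(z),\partial_1^2f(z)$ are linearly independent modulo $L$ for almost every $z$.*

*(R2) Let $q:\mathbb R^{m_0}\to\mathbb R^d$ be a jet, $s=\pm1$, and $E\subset\mathbb R^n$ a Borel set of positive measure. Let $\sigma:E\to\mathbb R^n$ be a Borel map with no fixed point. Suppose that for each $z\in E$ there are jets $a,b$ with*

$$s\,Jf(\sigma(z))=Jf(z)\circ a+q\circ b. \tag{2}$$

*Then $\sigma$ is constant on a set of positive measure.*

Rigidity excludes systematic coincidences between the shapes of the image at different points. It does not involve the prior or the noise, and it holds after almost every perturbation of the decoder. Let $\Phi(z)$ be the vector of functions $z^\gamma e^{-|z|^2}$ with $|\gamma|\le6d^3$. Recall that $f$ is *proper* if $|f(z)|\to\infty$ as $|z|\to\infty$.

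**Proposition 4.1.** *Let $d\ge2n+1$, and let $f_0:\mathbb R^n\to\mathbb R^d$ be any smooth proper map. For Lebesgue-almost every matrix $\Theta$, the map $f_0+\Theta\Phi$ is a proper rigid embedding.*

The proof is in Appendix A.1.

### 4.3 Identifiability of CiVAE under Differential Noise

The last assumption concerns only the true model. It corresponds to Assumptions 3(i) and 3(iv) of Zhu et al. (2025).

**Assumption 4.** *(i) Each $\hat N_u$ is nonzero on a dense set. (ii) There are conditions $u_0,\dots,u_k$ such that the vectors $\lambda(u_l)-\lambda(u_0)$, $1\le l\le k$, form a basis of $\mathbb R^k$.*

**Theorem 4.2.** *Let the true model satisfy Assumptions 1–4, with $f$ proper and rigid. Let an equivalent model with latent dimension $m\le n$ satisfy Assumptions 1–3. Suppose that either*

*(a) $d\ge4n+1$, or*

*(b) $d\ge2n+1$ and $\tilde N=N$.*

*Then $m=n$, and the latent variables agree up to **permutation** and **element-wise bijections**. That is, there are $h\in\mathbb R^d$, a permutation $\pi$ and diffeomorphisms $\rho_i$ of $\mathbb R$ such that $\rho(x)=(\rho_i(x_{\pi(i)}))_{i\le n}$ satisfies*

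$$\tilde f=f\circ\rho+h,\qquad \mathrm{Law}\big(\rho(\tilde Z)\mid u\big)=\mathrm{Law}(Z\mid u)\quad\text{for all }u. \tag{3}$$

*Moreover, $N_u=\tilde N_u*\delta_h$ whenever $\hat P_u$ is nonzero on a dense set.*

In case (a), all of $f,Q,S,\lambda,N$ and $(\Sigma_u)$ are unknown. The competitor need not be rigid or proper, and it may have any number of sufficient statistics. The latent dimension is identified as the smallest one that fits.

The main step does not use the exponential family.

**Theorem 4.3.** *Consider two equivalent models satisfying Assumptions 1 and 3, with $m\le n$. Let the true model satisfy Assumption 4(i), with $f$ proper and rigid. Suppose that (b) holds, or that (a) holds and at least three of the laws $P_u$ are distinct. Then $m=n$, and (3) holds for some $h$ and some diffeomorphism $\rho$ from $\mathbb R^n$ onto an open set of full measure.*

**Intuition.** In case (b), symmetry gives $P_u^\vee*\tilde P_u=P_u*\tilde P_u^\vee$ after a translation of $\tilde P_u$. For a rigid decoder, $P_u$ and $P_u^\vee$ act as coprime factors, so $P_u$ divides $\tilde P_u$. As $m\le n$, the quotient has dimension zero. In case (a), eliminating $N$ takes two conditions and doubles the number of factors. This accounts for the bound $4n+1$.

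The third law in case (a) is necessary. With only two conditions, choose priors for which $f(Z)$ has an exponential moment, and let $N_u=P_{1-u}*P_{1-u}^\vee$. Then $\tilde f=-f$, $\tilde P_u=P_{1-u}^\vee$ and $\tilde N_u=P_0*P_1$ define an equivalent model. It violates (3) by Lemma A.3(iii).

Theorems 4.3 and 4.2 are proved in Appendices A.2–A.4.

### 4.4 Identification of Latent Confounders and the ATE

**Corollary 4.4.** *In the setting of Theorem 4.2, suppose that both models have the same law of $U$. Suppose also that each has at least two confounders, that these are mutually independent, and that each post-treatment variable is marginally dependent on every other latent variable. Then $\rho$ matches the confounders of the two models, and $DEV(\tilde C)=DEV(C)=ATE$.*

*Proof.* By (3), $(\rho(\tilde Z),Y,T)$ and $(Z,Y,T)$ have the same law. A coordinate is a confounder exactly when it is independent of some other coordinate, and element-wise bijections preserve this property. They also preserve the $\sigma$-field generated by the confounders, and hence $DEV$. ∎

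These are the marginal dependence relations of Section 4.4 of Zhu et al. (2025). The estimand is computed from the identified joint law of $(\tilde C,T,Y)$.

## 5 Conclusions

The identifiability of CiVAE survives unknown noise that changes with the treatment and the outcome, provided that the changing component is centrally symmetric. The price is a smooth, proper, generic decoder and enough proxy dimensions. The bound $2n+1$ is the usual one for generic injectivity, but we do not prove that either dimension bound is necessary for identification. The results concern population distributions and give no finite-sample rates.

# Appendix

## A Theoretical Analysis

We write $\mathcal H^r$ for Hausdorff measure. Besides the area formula, we use two standard facts about a smooth map $G$.

- Its first and second derivatives vanish almost everywhere on $\{G=0\}$.
- The image of $\{\operatorname{rank}DG<r\}$ is $\mathcal H^r$-null (Sard's theorem; Federer, 1969, 3.4.3).

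### A.1 Proof of Proposition 4.1

Write $f=f_0+\Theta\Phi$ and $K=d^3$. By choosing $\Theta$, we can prescribe the value and jet of $\Theta\Phi$ at any $2K$ distinct points. To adjust one point alone, multiply a quadratic by the cubes of affine functions that vanish at the other points but not at this one. The degree is at most $6K-1$, and the Gaussian factor never vanishes.

We use a dimension count. Consider smooth equations in $\Theta$ and some unknowns, with surjective derivative in $\Theta$. If there are more equations than unknowns, the solution set is a manifold of dimension less than $\dim\Theta$. Hence for almost every $\Theta$ there is no solution.

**Step I (embedding).** Each of the systems $f(z)=f(z')$ with $z\ne z'$, and $Df(z)\xi=0$ with $\xi\neq0$, has $d$ equations and $2n<d$ unknowns. So $f$ is an injective immersion for almost every $\Theta$. It is proper because $\Phi$ is bounded, and is therefore an embedding.

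**Step II (R1).** Fix distinct points $z_1,\dots,z_K$ and consider

$$[Df(z_i),\ \partial_1^2f(z_i)]\,\xi_i=\Lambda\beta_i,\qquad i\le K.$$

The unknowns are $\Lambda\in\mathbb R^{d\times m_0}$, unit vectors $\xi_i\in\mathbb R^{n+1}$, and $\beta_i\in\mathbb R^{m_0}$. There are $dK$ equations and $dm_0+(d-1)K<dK$ unknowns, so the count applies.

The set of $(\Theta,z_1,\dots,z_K)$ admitting a solution is $\sigma$-compact. By Fubini's theorem, for almost every $\Theta$, almost no tuple admits one. If (R1) failed for some $L$ on a set $E$ of positive measure, every tuple in $E^K$ would admit one.

**Step III (R2).** Fix $s$ and distinct points $z_1,\dots,z_K$, and consider

$$s\,Jf(z_i')=Jf(z_i)\circ a_i+q\circ b_i,\qquad i\le K.$$

The unknowns are $q,a_i,b_i,z_i'$, with all $2K$ points distinct. The derivative in $\Theta$ is surjective, since the jets at the $z_i'$ can be varied while those at the $z_i$ stay fixed.

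Put $\nu=n(n+3)/2$. Each index contributes $d\nu$ equations and $n+(d-1)\nu\le d\nu-1$ unknowns. The jet $q$ has $dm_0(m_0+3)/2<K$ coefficients. As in Step II, for almost every $\Theta$, almost no tuple admits a solution.

Suppose that (R2) fails for $E$ and $\sigma$. Then $\sigma$ has null level sets and no fixed point. For almost every tuple in $E^K$, the points $z_i,\sigma(z_i)$ are therefore all distinct, and (2) gives a solution. This is a contradiction. ∎

### A.2 Unique Factorization

Fix a rigid $f$, and let $\mathcal M=f(\mathbb R^n)$. To treat $\mathcal M$ and $-\mathcal M$ together, put $\mathcal Z=\mathbb R^n\times\{\pm1\}$ and $e(z,s)=sf(z)$. For $p\in L^1(\mathcal Z)$, let $[p]$ be the image of $p\,d\zeta$ under $e$. Then $P_u$ and $P_u^\vee$ both have this form, with densities on different copies of $\mathbb R^n$. Fix an everywhere positive probability density $p_*$ on $\mathcal Z$.

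An *$r$-measure* is a finite signed measure on $\mathbb R^d$ that is carried by countably many smooth $r$-dimensional submanifolds and vanishes on $\mathcal H^r$-null sets. The $0$-measures are the discrete measures.

A random tuple $(\zeta_1,\dots,\zeta_j,y)\in\mathcal Z^j\times\mathbb R^d$ is *$r$-spread* if its law is absolutely continuous with respect to $d\zeta^{\otimes j}\otimes\alpha$ for a positive $r$-measure $\alpha$. We then say that it is spread *over* $\alpha$. Its *sum* is $e(\zeta_1)+\dots+e(\zeta_j)+y$. Conditioning on an event of positive probability keeps a tuple spread over $\alpha$.

Let $g$ parametrize an $r$-dimensional submanifold, with $r+n<d$. By (R1) and Fubini's theorem, $(\zeta,x)\mapsto e(\zeta)+g(x)$ is an immersion on an open set of full measure. Consequently,

$$[p]*\alpha\ \text{ is an }(r+n)\text{-measure for every }r\text{-measure }\alpha\text{ with }r+n<d. \tag{4}$$

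#### A.2.1 Part I: Common refinements

**Lemma A.1.** *Let $(\zeta,y)$ and $(\zeta',y')$ be $r$-spread tuples on one probability space, with $r+n<d$. Suppose that almost surely their sums agree and $\zeta\ne\zeta'$. Put*

$$h=y-e(\zeta')=y'-e(\zeta).$$

*Then $r\ge n$, and $(\zeta,\zeta',h)$ is $(r-n)$-spread.*

*Proof.* It suffices to prove the conclusion conditionally on some event of positive probability. Indeed, the hypotheses survive conditioning, so countably many such events exhaust the space.

**Step I (coordinates).** After conditioning, we may assume the following.

- $\zeta=(z,s)$ and $\zeta'=(z',s')$ have fixed signs.
- $y=g(x)$ and $y'=g'(x')$, where $g,g'$ are embeddings of open subsets of $\mathbb R^r$.
- $(z,x)$ and $(z',x')$ lie in open sets on which $F=sf(z)+g(x)$ and $F'=s'f(z')+g'(x')$ are embeddings.

Extend $F^{-1}$ and $F'^{-1}$ smoothly to tubular neighborhoods. Then $\tau=F'^{-1}\circ F$ and $\tau'=F^{-1}\circ F'$ are smooth on open sets, and they are mutually inverse on the points where the two images meet. Both map null sets to null sets.

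Let $\mathcal E$ be the set of such points $(z,x)$ at which the conditional density is positive. Every subset of $\mathcal E$ of positive measure has positive probability. On $\mathcal E$ we regard $(z',x')=\tau(z,x)$ and $h$ as functions of $(z,x)$.

**Step II (use of rigidity).** The map $F'-F\circ\tau'$ vanishes on $\tau(\mathcal E)$, so its jet vanishes almost everywhere there. Restricting to the $z'$ directions gives, almost everywhere on $\mathcal E$,

$$ss'Jf(z')=Jf(z)\circ a+\big(sJg(x)\big)\circ b \tag{5}$$

for some jets $a,b$.

Suppose that $z'=z$, so that $ss'=-1$. Apply (R1) with $L=\operatorname{im}Dg(x)$. Outside a null set, the linear terms of (5) force the linear parts of $a$ and $b$ to be $-I$ and $0$. The quadratic terms then give $\partial_1^2f(z)\in\operatorname{im}Df(z)+L$, contrary to (R1). After removing a null set, we thus have both (5) and $z'\ne z$ throughout $\mathcal E$.

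Let $\mathcal E_1\subset\mathcal E$ have positive measure. Whenever its section at $x$ has positive measure, (R2) shows that $z'(\cdot,x)$ is constant on a subset of that section of positive measure. Here we add unused variables to $sJg(x)$ if $r<m_0$. Fubini's theorem, applied to triples $(z,z_*,x)$, now gives:

$(*)$ *There is a point $z_*$ such that, on a subset of $\mathcal E_1$ of positive measure, $(z_*,x)\in\mathcal E_1$ and $z'(z,x)=z'(z_*,x)$.*

The same holds with the two tuples exchanged.

**Step III (the remainder).** Apply the exchanged form of $(*)$. It gives a point $z'_*$ and a set $\mathcal E_1\subset\mathcal E$ of positive measure on which $z=\sigma(x')$, where $\sigma(x')$ is the first component of $\tau'(z_*',x')$. The map $\sigma$ is smooth.

Differentiating $\sigma(x'(z,x))=z$ almost everywhere on $\mathcal E_1$ shows that $D\sigma$ is onto there. Hence $r\ge n$. After removing a null set, we may restrict $\sigma$ to the open set where it is a submersion.

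Now apply $(*)$ to $\mathcal E_1$. On the resulting set,

$$h(z,x)=g(x)-s'f(z'(z,x))=h(z_*,x)\ \in\ \Gamma:=g'\big(\sigma^{-1}(z_*)\big)-sf(z_*).$$

The set $\Gamma$ is a submanifold of dimension $r-n$. The smooth map $(z,z',h)\mapsto(z,s'f(z')+h)$ sends null subsets of $\mathbb R^n\times\mathbb R^n\times\Gamma$ to $\mathcal H^{n+r}$-null sets. The point $(z,g(x))$ avoids any given set of this kind almost surely. So, conditionally, $(z,z',h)$ has a density on $\mathbb R^n\times\mathbb R^n\times\Gamma$. ∎

#### A.2.2 Part II: Normal forms

Call a positive $r$-measure *free* if it is singular to $[p_*]*\gamma$ for every positive $(r-n)$-measure $\gamma$. For $r<n$, every positive $r$-measure is free. A *normal form* of dimension $r$ is an expression

$$\sum_{0\le j\le r/n}\ \mathrm{sum}_\#\big(\kappa_j(\zeta_1,\dots,\zeta_j,y)\,d\zeta^{\otimes j}\,\alpha_j(dy)\big). \tag{6}$$

Here $\#$ denotes the image measure, $\alpha_j$ is a free $(r-jn)$-measure, and $\kappa_j$ is integrable and symmetric in the $\zeta_i$.

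**Lemma A.2.** *Let $r<d$. Any finitely many $r$-measures have normal forms with common $\alpha_j$. If (6) is the zero measure, every $\kappa_j$ vanishes almost everywhere.*

*Proof.* **Step I (existence).** Let $\mu$ be the sum of the total variation measures. If $r\ge n$, choose $\gamma$ to maximize the mass of the part of $\mu$ that is absolutely continuous with respect to $[p_*]*\gamma$. A weighted sum of a maximizing sequence attains the maximum. The singular part $\alpha_0$ is then free.

Induction applied to $\gamma$ gives $\mu\ll\sum_j[p_*]^{*j}*\alpha_j$ with all $\alpha_j$ free. To obtain (6), compose each Radon–Nikodym derivative with the sum map and multiply by $p_*^{\otimes j}$.

**Step II (summands must match).** Let $(\zeta,y)$ be $(r-n)$-spread. Let $(\zeta_1',\dots,\zeta_l',y')$ be spread over a free $(r-ln)$-measure and have the same sum. We claim that $\zeta\in\{\zeta_1',\dots,\zeta_l'\}$ almost surely.

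Suppose not, and condition on the contrary event. If $l=0$, the equation $e(\zeta)+y=y'$ contradicts freeness. If $l\ge1$, put $y''=e(\zeta_2')+\dots+e(\zeta_l')+y'$. By (4), the pair $(\zeta_1',y'')$ is $(r-n)$-spread. Lemma A.1 gives $e(\zeta)+h=y''$, where $(\zeta,h)$ is $(r-2n)$-spread. Induction on $l$ gives a contradiction.

**Step III (uniqueness).** Draw a tuple from the normalized measure $\sum_jp_*^{\otimes j}\otimes\alpha_j$, and draw a conditionally independent copy given its sum. Condition on their two lengths. Apply Step II to each entry $\zeta_i$ of either tuple, merging its other entries by (4). The entries within a tuple are almost surely distinct, so the two tuples agree up to the order of the $\zeta_i$.

Let $\kappa$ equal $\kappa_j/p_*^{\otimes j}$ on tuples of length $j$. By symmetry, it takes the same value on both copies. Thus $\kappa=\mathbb E[\kappa\mid\mathrm{sum}]$, which is zero if (6) vanishes. ∎

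#### A.2.3 Part III: Cancellation and divisibility

**Lemma A.3.** *Let $p_1,\dots,p_\ell,p_1',\dots,p_\ell'$ be probability densities on $\mathcal Z$. Let $A,B$ be $r$-measures, with $r+\ell n<d$.*

*(i) If $[p_1]*\dots*[p_\ell]*A=0$, then $A=0$.*

*(ii) Suppose that $A$ is positive and nonzero, $r\le\ell n$, $p_i\ne p_j'$ for all $i,j$, and*

$$[p_1]*\dots*[p_\ell]*A=[p_1']*\dots*[p_\ell']*B.$$

*Then $r=\ell n$, and $A=[p_1']*\dots*[p_\ell']*H$ for a nonzero positive discrete measure $H$.*

*(iii) The sets $s\mathcal M+h$, for distinct pairs $(s,h)\in\{\pm1\}\times\mathbb R^d$, have $\mathcal H^n$-null pairwise intersections.*

*Proof.* To a symmetric $\kappa\in L^1(\mathcal Z^j)$, attach the homogeneous polynomial $\kappa^\sharp(\beta)=\int\kappa\,\beta^{\otimes j}$ on $L^\infty(\mathcal Z)$. It determines $\kappa$ by polarization. Convolving (6) with $[p]$ keeps the free measures and multiplies each $\kappa_j(\cdot,y)^\sharp$ by the nonzero linear form $p^\sharp$. With Lemma A.2, this proves (i).

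For (ii), let $\kappa_j,\kappa_j'$ be the coefficients of $A,B$ over common $\alpha_j$. Lemma A.2 gives, for $\alpha_j$-almost every $y$,

$$\kappa_j(\cdot,y)^\sharp\prod_ip_i^\sharp=\kappa_j'(\cdot,y)^\sharp\prod_i(p_i')^\sharp .$$

Distinct probability densities give nonproportional linear forms. Restrict to any finite-dimensional subspace that contains $1$ and separates the distinct forms. By unique factorization of polynomials, $\prod_i(p_i')^\sharp$ divides $\kappa_j(\cdot,y)^\sharp$ there.

The latter has degree $j\le r/n\le\ell$. It therefore vanishes if $j<\ell$. If $j=\ell$, it equals $c(y)\prod_i(p_i')^\sharp$, where $c(y)=\int\kappa_\ell(\cdot,y)\ge0$ does not depend on the subspace. Since $A\ne0$, we get $r=\ell n$. So $\alpha_\ell$ is discrete, and we take $H=c\,\alpha_\ell$.

For (iii), a non-null intersection would carry a nonzero $n$-measure with two different normal forms over the same discrete $\alpha_1$. ∎

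### A.3 Proof of Theorem 4.3

Let $a_u$ and $\tilde a_u$ be the centers of $\Sigma_u$ and $\tilde\Sigma_u$. Put $R_u=\tilde P_u*\delta_{\tilde a_u-a_u}$, which is an $m$-measure. Equivalence of the models reads

$$\hat P_u\,\hat N\,\eta_u=\hat R_u\,\hat{\tilde N}\,\tilde\eta_u, \tag{7}$$

where $\eta_u,\tilde\eta_u$ are real and continuous. By Assumption 4(i), $\hat N\eta_u$ is nonzero on a dense open set. We first prove that

$$m=n\quad\text{and}\quad R_u=P_u*H_u\ \text{ for a discrete probability measure }H_u. \tag{8}$$

#### A.3.1 Part I: Case (b)

Cancel $\hat N$ in (7) and multiply by $\overline{\hat R_u}$. This shows that $\hat P_u\overline{\hat R_u}$ is real on a dense set, and so everywhere. Hence $P_u^\vee*R_u=P_u*R_u^\vee$. Since $m+n<d$, Lemma A.3(ii) with $\ell=1$ gives (8).

#### A.3.2 Part II: Case (a)

**Step I (two conditions).** Take $u,v$ with $P_u\ne P_v$, and put $A_{uv}=R_u^\vee*R_v$. Multiply (7) for $u$ by the conjugate of (7) for $v$. The noise factors on both sides become real. It follows, as in Part I, that $\hat P_u\overline{\hat P_v}\hat A_{uv}$ is real, which means

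$$P_u*P_v^\vee*A_{uv}=P_u^\vee*P_v*A_{uv}^\vee. \tag{9}$$

Up to translation, $A_{uv}$ is the image of a positive density under $(x_1,x_2)\mapsto\tilde f(x_2)-\tilde f(x_1)$. Let $r\le2m$ be the maximal rank of this map. Write $A_{uv}=A_{uv}^++A_{uv}^-$, where $A_{uv}^+$ comes from the nonempty open set of rank $r$. By the constant rank theorem, $A_{uv}^+$ is a nonzero positive $r$-measure.

We have $r+2n\le4n<d$. By (4), the contribution of $A_{uv}^+$ to either side of (9) is an $(r+2n)$-measure. By Sard's theorem for the full sum map, the contribution of $A_{uv}^-$ is carried by an $\mathcal H^{r+2n}$-null set. So (9) holds for $A_{uv}^+$ alone. Lemma A.3(ii) with $\ell=2$ gives $r=2n$, hence $m=n$, and

$$A_{uv}^+=P_u^\vee*P_v*H_{uv} \tag{10}$$

for a nonzero positive discrete $H_{uv}$.

**Step II (three conditions).** Given any $v$, choose $u,w$ so that $P_u,P_v,P_w$ are pairwise distinct. By definition, $A_{uv}*R_w=A_{uw}*R_v$. Compare the parts that are absolutely continuous with respect to $\mathcal H^{3n}$. By (4), (10) and Sard's theorem,

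$$P_u^\vee*P_v*(H_{uv}*R_w)=P_u^\vee*P_w*(H_{uw}*R_v).$$

Cancel $P_u^\vee$ by Lemma A.3(i). Lemma A.3(ii) with $\ell=1$ then gives

$$H_{uw}*R_v=P_v*H' \tag{11}$$

for a positive discrete $H'$. By positivity, $R_v$ is carried by countably many translates of $\mathcal M$, so

$$R_v=\sum_h(f+h)_\#(g_h\,dz),\qquad g_h\ge0 .$$

This holds for every condition. By (4), $A_{uw}$ is therefore a $2n$-measure, and so $A_{uw}=A_{uw}^+$.

**Step III (the densities).** Let $\beta$ be bounded with $\int\beta(z)p(z\mid v)\,dz=0$. Define the finite discrete measure $D=\sum_h\big(\int\beta g_h\big)\delta_h$.

By Lemma A.3(iii), we may compare densities in (11) on each translate of $\mathcal M$ separately. Integrating them against $\beta$ gives $H_{uw}*D=0$. By (10), it follows that $R_u^\vee*R_w*D=0$. Equation (7) and Assumption 4(i) turn this into $P_u^\vee*P_w*D=0$, so $D=0$ by Lemma A.3(i).

As $\beta$ was arbitrary, each $g_h$ is a multiple of $p(\cdot\mid v)$. This proves (8).

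#### A.3.3 Part III: Only one translate occurs

By (8), $\tilde P_u$ is a mixture of translates of $P_u$. Let $P_u*\delta_h$ have positive weight, and put $\tilde{\mathcal M}=\tilde f(\mathbb R^n)$. Since $p(z\mid u)>0$ almost everywhere, $\tilde{\mathcal M}$ contains almost all of $\mathcal M+h$.

An embedded submanifold is locally closed. So near any point of $\tilde{\mathcal M}\cap(\mathcal M+h)$, all of $\mathcal M+h$ lies in $\tilde{\mathcal M}$. The dimensions agree, so this intersection is open in $\tilde{\mathcal M}$. It is also closed in $\tilde{\mathcal M}$, because $f$ is proper. By connectedness, $\tilde{\mathcal M}\subset\mathcal M+h$.

By Lemma A.3(iii), only one $h$ has this property. Hence $\tilde P_u=P_u*\delta_h$ with the same $h$ for every $u$. The map $\rho=f^{-1}\circ(\tilde f-h)$ is a diffeomorphism onto an open set of full measure, and it satisfies (3). ∎

### A.4 Proof of Theorem 4.2

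By Assumption 4(ii), the functions $\log p(z\mid u_l)-\log p(z\mid u_0)$ span the entries of $S$ modulo constants. This span has dimension at least two, so at least three latent laws are distinct. Theorem 4.3 therefore gives (3).

It remains to show that $\rho$ acts element-wise. We use the cross-derivative argument of Hyvärinen et al. (2019), Khemakhem et al. (2020) and Lu et al. (2021).

**Step I.** Almost everywhere, $\tilde p(x\mid u)=p(\rho(x)\mid u)\,|\det D\rho(x)|$. Take logarithms at $u_l$ and subtract the equation at $u_0$. Assumption 4(ii) and continuity give a matrix $W$ and a vector $c$ with

$$S(\rho(x))=W\tilde S(x)+c\qquad\text{for all }x .$$

**Step II.** On a dense open set, $\tilde S_{nf}$ is locally affine. There the mixed second derivatives of $\tilde S$ vanish. Writing $\rho_i$ for the $i$th component of $\rho$, we obtain for $j\ne l$

$$S_i''(\rho_i)\,\partial_j\rho_i\,\partial_l\rho_i+S_i'(\rho_i)\,\partial_j\partial_l\rho_i=0 .$$

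The vectors $S_i'$ and $S_i''$ are linearly independent on a dense open subset of $\mathbb R$. Otherwise $S_i$ would stay in an affine line on some interval, contrary to Assumption 2. Since $\rho_i$ is an open map, $\partial_j\rho_i\,\partial_l\rho_i=0$ on a dense set, and by continuity everywhere.

**Step III.** Each row of the invertible matrix $D\rho$ thus has exactly one nonzero entry. Its position is constant by connectedness. So $\rho_i$ is a function of one coordinate $x_{\pi(i)}$ with nonvanishing derivative, and $\pi$ is a permutation. The image of $\rho$ is a product of open intervals and has full measure, so it is all of $\mathbb R^n$.

Finally, $P_u*N_u=P_u*\delta_h*\tilde N_u$. If $\hat P_u$ is nonzero on a dense set, we can cancel $P_u$. ∎

## B Related Work

### B.1 Identifiability with Noisy Measurements

Khemakhem et al. (2020), Lu et al. (2021) and Zhu et al. (2025) cancel a noise law that is the same in both models and in all conditions. Hälvä et al. (2021) allow an unknown noise law, using dependent observations with independent, identically distributed errors and a tail bound on the signal. Zheng et al. (2025) allow non-additive noise, given three conditionally independent blocks of measurements. Li et al. (2026) permit controlled departures from that independence.

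Theorem 4.2 uses one proxy vector per unit, with no block structure, no tail bound and no two conditions required to share a noise law. Theorem 4.3 places no structural restriction on the prior. For proper decoders, it can therefore also precede noise-free results such as those of Hyvärinen et al. (2019) and Zhang et al. (2024).

### B.2 Deconvolution with Unknown Noise

Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) recover a multivariate signal from one distribution, assuming independent noise blocks and light signal tails. The observation that symmetric noise leaves the Fourier phase intact underlies Delaigle and Hall (2016). Hayes (1982) used polynomial factorization to recover finite multidimensional arrays from their phase. Eliminating a common unknown factor between two channels is the cross-relation method of Xu et al. (1995).

Manifolds with two decompositions as sums of curves go back to Lie and Wirtinger (see Little, 1983). Our notion of almost every decoder follows Sauer et al. (1991). The ingredient added here is the factorization theory of Appendix A.2, which is what allows the noise law to change with every condition.
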